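# Sharp Growth Conditions for the Stability of Optimal Paths in the Initial State

Claude

*Autonomous unpublished manuscript*

Infinite horizon Lagrange problems are considered which satisfy the compactness hypotheses of E. J. Balder [*J. Math. Anal. Appl.* **95** (1983), 195–213] and whose Lagrangian lies, near the initial time and for all velocities, between two convex superlinear functions of the speed. It is determined exactly which pairs of bounds force the optimal paths to depend upper semicontinuously on the initial state at every point, and which do so at almost every point. For the bounds $|v|^\nu$ and $|v|^\nu\log^\gamma|v|$, with $\nu>1$ and state dimension $m\ge2$, the respective conditions are $\gamma\le1$ and $\gamma\le1+\nu/(m-1)$. Beyond the second threshold a smooth unconstrained problem is constructed in which upper semicontinuity fails, the value is discontinuous and a Lavrentiev gap occurs at all but an arbitrarily small proportion of the initial states.

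## 1. Introduction

Once optimal paths are known to exist, one wants to know how they react to a small change in the initial state. This requires a good path from one initial state to be converted into a good path from a neighboring one. Two ways of doing so are in use.

The first is to form convex combinations of paths. S.-I. Takekuma [2] obtained upper semicontinuity of the set of optimal paths for fully convex growth models. In Appendix B of his paper on existence, E. J. Balder [1] showed that convexity of the cost in the state can be dropped if the cost is continuous and has an integrable majorant, uniformly in state and control. This last hypothesis, his (B.4), excludes every coercive cost with unrestricted velocities, although such costs are covered by his existence theorem.

The second way is to join the given path along a short segment. This works when the Lagrangian has matching lower and upper power growth in the velocity [3, 4]. Without an upper bound it can fail, as the classical examples of the Lavrentiev phenomenon show [5–7]. In those examples the initial state is carefully chosen. One might therefore hope that, for smooth Lagrangians at least, Balder's conclusion survives without (B.4) at almost every initial state.

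In this paper it will be shown that this hope is justified in dimension one and false in every higher dimension. Moreover, for Lagrangians lying between two given growth functions near the initial time, we shall find necessary and sufficient conditions on these functions for stability everywhere and for stability almost everywhere (Theorem 3.2). For instance, suppose that the state is planar and that

$$|v|^2\le L(t,x,v)\le C\bigl(1+|v|^2\log^\gamma(2+|v|)\bigr).$$

For $\gamma\le1$ every initial state is stable. For $1<\gamma\le3$ the unstable states form a null set, which can have Hausdorff dimension two. For $\gamma>3$ they can fill all but an arbitrarily small part of each unit square, even if $L$ is real analytic.

If only a lower bound $\varphi(|v|)$ and local boundedness are imposed, the exact condition for almost everywhere stability in dimension $m\ge2$ turns out to be $\int^\infty s^{-m}\log\varphi(s)\,ds=\infty$ (Corollary 3.3). Thus no polynomial coercivity is enough.

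## 2. Basic Results

Let $AC$ be the space of locally absolutely continuous curves $x:[0,\infty)\to\mathbb R^m$. As in [1], its weak topology is generated by the functionals $x\mapsto a\cdot x(0)+\int_0^T b\cdot\dot x$, with $a\in\mathbb R^m$, $T>0$ and $b$ bounded and measurable. Consider

$$J(x)\equiv\int_0^\infty L(t,x(t),\dot x(t))\,dt,$$

with the convention $\infty-\infty=+\infty$. Throughout, $L:[0,\infty)\times\mathbb R^{2m}\to(-\infty,+\infty]$ is Lebesgue–Borel measurable, lower semicontinuous in $(x,v)$ and convex in $v$.

Write $C_\alpha\equiv\{x:|x(0)|\le\alpha,\ J(x)\le\alpha\}$. We always suppose that for each $\alpha>0$

$$\{\dot x:x\in C_\alpha\}\text{ is uniformly integrable over each bounded interval},\tag{2.1}$$

$$\{L^-(\cdot,x,\dot x):x\in C_\alpha\}\text{ is strongly uniformly integrable}.\tag{2.2}$$

Here a set $G\subset L_1$ is strongly uniformly integrable if for every $\varepsilon>0$ some $h\in L_1^+$ satisfies $\int_{\{|g|\ge h\}}|g|\le\varepsilon$ for all $g\in G$. In particular, $J$ is bounded below on $C_\alpha$. By [1, Theorems 2.1 and 2.6], every sequence in $C_\alpha$ has a subsequence $\{x_k\}$ converging weakly to some $x$ with $J(x)\le\liminf J(x_k)$.

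For $p\in\mathbb R^m$ define

$$\begin{aligned}
i(p)&\equiv\inf\{J(x):x(0)=p\},\\
j(p)&\equiv\inf\{J(x):x(0)=p,\ x\text{ is Lipschitz on some }[0,\sigma],\ \sigma>0\},\\
\Omega_0(p)&\equiv\{x:x(0)=p,\ J(x)=i(p)<+\infty\}.
\end{aligned}$$

The inequality $i(p)<j(p)$ expresses a Lavrentiev gap which arises at the initial instant.

**Definition 2.1.** The state $p$ is *stable* if $i(p)=j(p)$, the function $i$ is continuous at $p$, and, in case $i(p)<+\infty$, the multifunction $\Omega_0$ is upper semicontinuous at $p$. It is *totally unstable* if $i(p)<+\infty$ and all three properties fail.

**Lemma 2.2.** *The function $i$ is lower semicontinuous. If $i(p)<+\infty$, then $\Omega_0(p)$ is nonempty. If in addition $i$ is continuous at $p$, then $\Omega_0$ is upper semicontinuous at $p$.*

*Proof.* The first two statements follow by applying the compactness property above to nearly optimal curves. For the third, let $W\supset\Omega_0(p)$ be open and suppose that $p_k\to p$ and $x_k\in\Omega_0(p_k)\setminus W$. A subsequence converges to some $x\notin W$ with $x(0)=p$ and $J(x)\le\lim i(p_k)=i(p)$. This is a contradiction. ∎

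By a *growth function* we mean an even $C^\infty$ function $\varphi$ on $\mathbb R$ with $\varphi(0)=0$, $\varphi''>0$ and $\varphi(s)/s\to\infty$ as $s\to\infty$. Then $v\mapsto\varphi(|v|)$ is $C^\infty$ with positive definite Hessian. Only large arguments will matter. We fix growth functions $\varphi,\psi$ with $\varphi(s)\le\psi(s)$ for large $s$.

**Definition 2.3.** The Lagrangian $L$ is of *type $(\varphi,\psi)$* on the open set $P\subset\mathbb R^m$ if there exist $t_0>0$ and $c\ge1$ such that

$$c^{-1}\varphi(|v|)-c\le L(t,x,v)\le c\,\psi(|v|)+c\qquad(0\le t\le t_0,\ x\in P,\ v\in\mathbb R^m).\tag{2.3}$$

For $w,t>0$ put

$$r_w(t)\equiv t\,\psi^{-1}(w/t),\qquad r\equiv r_1.$$

This is the distance which can be covered in time $t$ at $\psi$-cost $w$. Indeed, by Jensen's inequality,

$$\int_0^t\psi(|\dot x|)\le w\quad\text{implies}\quad|x(t)-x(0)|\le r_w(t).\tag{2.4}$$

The function $r_w$ is increasing and concave, with $r_w(t)\to0$ and $r_w(t)/t\to\infty$ as $t\to0$. It increases strictly with $w$. Also, $r_w(t)=w\,r(t/w)$, and $r_w\le wr$ for $w\ge1$.

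Next, for $n\ge1$ define positive numbers $K_n,\lambda_n$ by

$$\psi(K_n)=2^nK_n,\qquad\lambda_n^{m-1}\varphi(\lambda_nK_n)=\psi(K_n).\tag{2.5}$$

Our two conditions on the pair $(\varphi,\psi)$ are

$$\int_0^1\varphi(r'(t))\,dt=\infty,\tag{I}$$

$$\sum_{n=1}^\infty\lambda_n^{1-m}=\infty.\tag{S}$$

We shall write

$$\varepsilon_n\equiv\lambda_n^{1-m},\qquad t_n\equiv1/\psi(K_n)=2^{-n}/K_n,\qquad R_n\equiv2^{-n}\lambda_n.$$

Then

$$r(t_n)=2^{-n},\quad t_n\varphi(R_n/t_n)=\varepsilon_n,\quad t_{n+1}\le t_n/2,\quad R_{n+1}\le2^{1/m-1}R_n.\tag{2.6}$$

The first three relations are immediate, since $K_n$ increases. For the last, note that $\theta(s)\equiv\varphi(s)/s$ increases and that (2.5) gives $\lambda_n^m\theta(\lambda_nK_n)=2^n$. This rules out $\lambda_{n+1}>2^{1/m}\lambda_n$.

**Definition 2.4.** A compact set $F\subset\mathbb R^m$ has *property (E)* if each $p\in F$ is the initial point of an absolutely continuous arc $x$, defined on some $[0,\tau]$ with $\tau=\tau(p)>0$, such that

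$$\int_0^\tau\varphi(|\dot x|)<\infty,\qquad\operatorname{dist}(x(t),F)\ge r(t)\quad(0<t\le\tau).$$

The arc has to escape from the whole of $F$, not merely from $p$. At each scale it must either move fast, which costs energy, or pass through a wide corridor outside $F$, which costs volume. The next result weighs these costs against each other. Lebesgue measure is denoted by $|\cdot|$.

**Theorem 2.5.** *Suppose that $F$ has property (E).*

*(a) If (I) holds, then $F$ is empty.*

*(b) If $m=1$, then $F$ is countable.*

*(c) If $m\ge2$ and (S) holds, then $|F|=0$.*

*Proof.* Let $p\in F$, and let $x,\tau$ be as in Definition 2.4.

(a) For $u\ge0$ the set $\{t\in(0,\tau]:r'(t)>u\}$ is an interval with endpoints $0$ and, say, $T$. Since $r(T)\le|x(T)-p|$,

$$\int_0^\tau(r'-u)^+=r(T)-uT\le\int_0^\tau(|\dot x|-u)^+.$$

Now $\varphi(s)=\int_0^\infty(s-u)^+\varphi''(u)\,du$ for $s\ge0$. Hence $\int_0^\tau\varphi(r')\le\int_0^\tau\varphi(|\dot x|)<\infty$, and (I) fails.

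(b) The connected set $x((0,\tau])$ lies in one component of $\mathbb R\setminus F$, and $p$ is an endpoint of that component. There are only countably many such endpoints.

(c) Write $d\equiv\operatorname{dist}(\cdot,F)$ and

$$H_k\equiv\{y:2^{-k-1}\le d(y)<2^{-k+2}\},\qquad k\ge1.$$

These sets lie in a bounded region and no point belongs to more than three of them, so $\sum|H_k|<\infty$. Define

$$\Phi(q)\equiv\sum_{n=1}^\infty\frac{\varepsilon_n}{R_n}\sum_{k=1}^n2^{k(m-1)}\,|H_k\cap B(q,5R_n)|.\tag{2.7}$$

Since $\varepsilon_nR_n^{m-1}=2^{-n(m-1)}$, Fubini's theorem gives

$$\int_{\mathbb R^m}\Phi=|B(0,5)|\sum_k|H_k|\sum_{n\ge k}2^{(k-n)(m-1)}<\infty.$$

It is therefore enough to show that $\Phi(p)=\infty$.

For $0<\rho\le r(\tau)$ let $\sigma(\rho)$ be the first time at which $|x(t)-p|=\rho$. By (2.6), $R_n\to0$, and we consider only those $n$ for which $5R_n<\min(1,r(\tau))$. Call $n$ *fast* if $\sigma(4R_n)\le t_n$, and *slow* otherwise.

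Let $n$ be fast. The interval $[\sigma(3R_n),\sigma(4R_n)]$ has length $\ell\le t_n$, and the arc covers a distance of at least $R_n$ during it. By Jensen's inequality, the integral of $\varphi(|\dot x|)$ over this interval is at least

$$\ell\,\varphi(R_n/\ell)\ge t_n\varphi(R_n/t_n)=\varepsilon_n.$$

These intervals are disjoint, because $4R_{n+1}\le2\sqrt2\,R_n<3R_n$. Hence the sum of $\varepsilon_n$ over the fast $n$ is finite. By (S), the sum over the slow $n$ is infinite.

Let $n$ be slow and let $4R_n<\rho<5R_n$. The point $z\equiv x(\sigma(\rho))$ is reached after time $t_n$, so $2^{-n}\le d(z)\le\rho<1$. Choose $k\in\{1,\dots,n\}$ with $2^{-k}\le d(z)<2^{-k+1}$. The ball $B(z,2^{-k-1})$ lies in $H_k$. Its center is on the sphere $\partial B(p,\rho)$ and its radius is at most $\rho/2$. It therefore cuts from this sphere a cap of area at least $c_m2^{-k(m-1)}$, where $c_m>0$ depends only on $m$. Thus

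$$\sum_{k=1}^n2^{k(m-1)}\,\mathcal H^{m-1}\bigl(H_k\cap\partial B(p,\rho)\bigr)\ge c_m.$$

Integrating over $\rho\in(4R_n,5R_n)$, we find that the $n$th term of $\Phi(p)$ is at least $c_m\varepsilon_n$. Hence $\Phi(p)=\infty$. ∎

## 3. Main Sensitivity Result

Let us call $L$ *regular* if it is $C^\infty$, has positive definite Hessian in $v$, and satisfies for some constant $C$

$$\varphi(|v|)\le L(t,x,v)\le2\psi(|v|)+C\qquad\text{for all }(t,x,v).$$

Such an $L$ is of type $(\varphi,\psi)$ on $\mathbb R^m$. It satisfies (2.1) by the de la Vallée Poussin criterion, and (2.2) because it is nonnegative.

We first show how a family of escaping arcs can be turned into a regular Lagrangian. Both of our counterexamples will be obtained in this way.

**Theorem 3.1.** *Let $F\subset Z\subset\mathbb R^m$ be nonempty closed sets with $F\subset\operatorname{cl}(Z\setminus F)$. Let $0<\tau\le\frac14$, and let $\eta$ be positive and continuous on $(0,\tau]$ with $\eta(0+)=0$. Suppose that each $p\in F$ is the initial point of an absolutely continuous arc $x_p$ with*

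$$\int_0^\tau\varphi(|\dot x_p|)\le\tfrac12,\qquad|x_p(t)-p|\le\eta(t),\qquad\operatorname{dist}(x_p(t),Z)\ge r_5(t)\quad(0<t\le\tau).\tag{3.1}$$

*Then there is a regular Lagrangian with $0\le i\le1$ on $\mathbb R^m$ such that*

*(a) for $q\in Z\setminus F$ the constant curve is the only optimal curve, and $i(q)=1$;*

*(b) every $p\in F$ is totally unstable, with $i(p)\le\frac12$ and $j(p)=1$.*

*Proof.* The sets

$$\begin{aligned}
\Gamma&\equiv\{(t,y):0<t\le\tau,\ \operatorname{dist}(y,Z)\ge r_5(t)\text{ and }\operatorname{dist}(y,F)\le\eta(t)\},\\
\Delta&\equiv\{(t,y):0<t\le\tau,\ \operatorname{dist}(y,Z)\le r_4(t)\text{ or }\operatorname{dist}(y,F)\ge2\eta(t)\}
\end{aligned}$$

are disjoint and relatively closed in $(0,\infty)\times\mathbb R^m$. Choose a $C^\infty$ function $\chi:(0,\infty)\times\mathbb R^m\to[0,1]$ with $\chi=0$ on $\Gamma$ and $\chi=1$ on $\Delta$. Let $\beta\ge0$ be $C^\infty$, with compact support in $(0,\tau)$ and integral $1$. Let $\zeta$ be $C^\infty$, convex and nondecreasing, with $\zeta=0$ on $(-\infty,0]$ and $s-1\le\zeta(s)\le s^+$. Define

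$$L(t,y,v)\equiv\varphi(|v|)+\chi(t,y)\Bigl[\beta(t)+\zeta\bigl(\psi(|v|)-t^{-1/2}\bigr)\Bigr],\qquad t>0,\tag{3.2}$$

and $L\equiv\varphi(|v|)$ for $t\le0$.

For $v$ in a bounded set the bracket vanishes for all small $t$. Hence $L$ is $C^\infty$, also across $t=0$. The bracket is convex in $v$ and lies between $0$ and $\max\beta+\psi(|v|)$, so $L$ is regular.

Every constant curve costs at most $1$, and a constant curve in $Z$ costs exactly $1$. For $p\in F$ the graph of $x_p$ over $(0,\tau]$ lies in $\Gamma$. Continuing $x_p$ as a constant after time $\tau$, we get $i(p)\le\frac12$.

We now make the following claim.

*If $x(0)\in Z$, $J(x)\le\frac32$, and $(t,x(t))\in\Delta$ for all small $t>0$, then $(t,x(t))\in\Delta$ for all $t\in(0,\tau]$.*

Let $\sigma\le\tau$ be maximal such that the graph of $x$ over $(0,\sigma]$ lies in $\Delta$. On this interval $\chi=1$, so $\psi(|\dot x|)\le L(t,x,\dot x)+1+t^{-1/2}$. Therefore

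$$\int_0^\sigma\psi(|\dot x|)\le J(x)+\sigma+2\sqrt\sigma<3.$$

By (2.4), $\operatorname{dist}(x(\sigma),Z)\le r_3(\sigma)<r_4(\sigma)$. If $\sigma<\tau$, the graph would remain in $\Delta$ somewhat longer, by continuity. So $\sigma=\tau$, and the claim is proved. For a curve as in the claim, (3.2) yields

$$J(x)\ge1+\int_0^\infty\varphi(|\dot x|).\tag{3.3}$$

Every curve starting at $q\in Z\setminus F$ begins in $\Delta$, since $\operatorname{dist}(q,F)>0$ and $\eta(0+)=0$. Hence (3.3) gives (a).

A curve starting at $p\in F$ which is Lipschitz near $0$ also begins in $\Delta$, since $r_4(t)/t\to\infty$. Hence $j(p)=1$.

Finally, each $p\in F$ is a limit of points $q\in Z\setminus F$, so $i$ is discontinuous at $p$. The nonconstant curves form a weakly open set which contains $\Omega_0(p)$ and, by (a), contains none of the sets $\Omega_0(q)$. Thus $\Omega_0$ is not upper semicontinuous at $p$. ∎

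We can now state the main result. Recall that (2.1)–(2.2) are supposed throughout.

**Theorem 3.2.** *Suppose that $L$ is of type $(\varphi,\psi)$ on $P$.*

*(a) If (I) holds, every point of $P$ is stable.*

*(b) If $m=1$, all but countably many points of $P$ are stable.*

*(c) If $m\ge2$ and (S) holds, almost every point of $P$ is stable.*

*Neither (I) nor (S) can be weakened:*

*(d) If (I) fails, there is a regular Lagrangian with a totally unstable point.*

*(e) If $m\ge2$ and (S) fails, then for every $\delta\in(0,1)$ there are a regular Lagrangian and a closed $\mathbb Z^m$-periodic set $F$ with $|F\cap[0,1]^m|>1-\delta$, all of whose points are totally unstable. Moreover, $i\le\frac12$ and $j=1$ on $F$.*

*Proof.* (a)–(c) Let $D$ be a closed ball and $D'$ an open ball with $D\subset D'\subset P$. Suppose that $J(x)<+\infty$, $0<t\le t_0$ and $x([0,t])\subset D'$. For $q\in D'$ replace $x$ on $[0,t]$ by the uniform motion from $q$ to $x(t)$. By (2.3),

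$$j(q)\le J(x)+2ct+ct\,\psi\bigl(|x(t)-q|/t\bigr).\tag{3.4}$$

Suppose first that $x$ starts at $p\in D'$ and has Lipschitz constant $K$ near $0$. For small $t$ and $|q-p|\le t$, the right side of (3.4) is at most $J(x)+2ct+ct\,\psi(K+1)$. It follows that $j$ is upper semicontinuous on $D'$. Since $i\le j$ and $i$ is lower semicontinuous, $i$ is continuous at each point of $D'$ where $i=j$. By Lemma 2.2, such points are stable.

The unstable points of $P$ are therefore covered by countably many compact sets of the form

$$F\equiv\{p\in D:i(p)\le a,\ j(p)\ge b\},\qquad a<b\text{ rational}.$$

Let $p\in F$ and $x\in\Omega_0(p)$, and put $w\equiv(b-a)/(2c)$. For all sufficiently small $t$ and all $q\in F$, (3.4) gives $t\,\psi(|x(t)-q|/t)\ge w$. In other words,

$$\operatorname{dist}(x(t),F)\ge r_w(t).$$

By (2.3), $\varphi(|\dot x|)$ is integrable near $0$. The arcs $t\mapsto w^{-1}x(wt)$ now show that $w^{-1}F$ has property (E), and Theorem 2.5 yields (a)–(c).

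(d) Take $Z\equiv\{y:y_1\le0\}$, $F\equiv\{0\}$, $\eta\equiv r_5$ and $x_0(t)\equiv(r_5(t),0,\dots,0)$. Then

$$\int_0^\tau\varphi(|\dot x_0|)=5\int_0^{\tau/5}\varphi(r'),$$

which is at most $\frac12$ for small $\tau$. Theorem 3.1 applies.

(e) Let $h_n$ be the integral power of $2$ with

$$R_n/(4m)<h_n\le R_n/(2m).$$

Since $R_n$ decreases, $h_n\mathbb Z^m\subset h_{n+1}\mathbb Z^m$. Let $G_n$ be the union of all lines which are parallel to a coordinate axis and pass through a point of $h_n\mathbb Z^m$. Choose $n_0$ so large that $h_{n_0}\le1$, $\tau\equiv t_{n_0}\le\frac14$, and

$$m(80m)^{m-1}\sum_{n\ge n_0}\varepsilon_n<\delta/2.$$

Define

$$Z\equiv\{y:\operatorname{dist}(y,G_{n+1})\ge5\cdot2^{-n}\text{ for all }n\ge n_0\}.\tag{3.5}$$

This set is closed and $\mathbb Z^m$-periodic. The $n$th condition in (3.5) removes from the unit cube a set of measure at most

$$m\bigl(10\cdot2^{-n}/h_{n+1}\bigr)^{m-1}\le m(80m)^{m-1}\varepsilon_{n+1}.$$

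Hence $|Z\cap[0,1]^m|>1-\delta/2$.

Around the points of a countable dense subset of $Z\cap[0,1]^m$ choose open balls of total volume less than $\delta/2$. Remove these balls and their integer translates from $Z$, and call the remainder $F$. Then $F$ is closed and periodic, $|F\cap[0,1]^m|>1-\delta$, and $Z\setminus F$ is dense in $Z$.

It remains to construct the arcs. Given $p\in F$, obtain $a_n\in h_n\mathbb Z^m$ by rounding each coordinate of $p$ downward. Then $a_n\to p$. Both $a_{n+1}$ and $a_n$ belong to $h_{n+1}\mathbb Z^m$, and corresponding coordinates differ by less than $h_n$. Changing one coordinate at a time, we join $a_{n+1}$ to $a_n$ by a polygon in $G_{n+1}$ of length at most $mh_n\le R_n/2$. For $n\ge n_0$ let $x_p$ traverse this polygon at constant speed during $[t_{n+1},t_n]$, and set $x_p(0)\equiv p$.

Since $t_n-t_{n+1}\ge t_n/2$, the speed is at most

$$g(t)\equiv R_n/t_n,\qquad t_{n+1}<t\le t_n.$$

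We have $\int_0^\tau g\le\sum R_n<\infty$. So $x_p$ is absolutely continuous, and $|x_p(t)-p|\le\eta(t)\equiv\int_0^tg$. By (2.6),

$$\int_0^\tau\varphi(|\dot x_p|)\le\sum_{n\ge n_0}t_n\varphi(R_n/t_n)=\sum_{n\ge n_0}\varepsilon_n\le\tfrac12.$$

For $t_{n+1}\le t\le t_n$ the point $x_p(t)$ lies on $G_{n+1}$, whence

$$\operatorname{dist}(x_p(t),Z)\ge5\cdot2^{-n}=5r(t_n)\ge r_5(t).$$

Thus (3.1) holds, and Theorem 3.1 completes the proof. ∎

**Corollary 3.3.** *Let $m\ge2$ and let $\varphi$ be a growth function. Suppose that*

$$\int_1^\infty\frac{\log\varphi(s)}{s^m}\,ds=\infty.\tag{3.6}$$

*If $L$ satisfies the lower bound in (2.3) and is bounded above on bounded subsets of $[0,t_0]\times P\times\mathbb R^m$, then almost every point of $P$ is stable.*

*If (3.6) fails, then the conclusion of Theorem 3.2(e) holds with a $C^\infty$ Lagrangian $L\ge\varphi(|v|)$ having positive definite Hessian in $v$.*

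*Proof.* Every locally bounded function on $[1,\infty)$ is majorized there by a growth function $\psi\ge\varphi$. Indeed, one can take $\psi(s)=\varphi(s)+\sum_k(2s/k)^{2N_k}$ with sufficiently large integers $N_k\ge k$.

Define $\mu_n$ by $\mu_n^m\theta(\mu_n)=2^n$. Whatever $\psi$ may be, we have $K_n\ge1$ for large $n$. Comparison with $\lambda_n^m\theta(\lambda_nK_n)=2^n$ then gives

$$\mu_n/K_n\le\lambda_n\le\mu_n.\tag{3.7}$$

Furthermore,

$$\sum_n\mu_n^{1-m}=(m-1)\int_0^\infty\#\{n:\mu_n\le s\}\,s^{-m}\,ds,$$

and for large $s$ the counting function is the integer part of $\log_2(s^{m-1}\varphi(s))$. So (3.6) is equivalent to $\sum\mu_n^{1-m}=\infty$.

If (3.6) holds, then (3.7) gives (S) for every $\psi$. On each bounded open subset of $P$ the Lagrangian is of type $(\varphi,\psi)$ for some $\psi$, and Theorem 3.2(c) applies.

If (3.6) fails, choose $1\le k_n\uparrow\infty$ with $\sum k_n^{m-1}\mu_n^{1-m}<\infty$. Then choose $\psi\ge\varphi$ with $\psi(k_n)\ge2^nk_n$ for all $n$. This gives $K_n\le k_n$, so (S) fails by (3.7), and Theorem 3.2(e) applies. ∎

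*Remark 3.4.* In the notation of [1], our counterexamples have $A(t)=U(t,x)=\mathbb R^m$, $f(t,x,u)=u$ and $f_0=L$. They satisfy all hypotheses of the theorem in [1, Appendix B] other than (B.4), with (3.21) and (3.24) of [1] valid for every $\alpha$. Also, $\operatorname{dom}i=\mathbb R^m$.

The control sets can even be made compact. Impose $|u|\le g(t)$, with $g$ as in the proof of (e) and $g=0$ outside $(0,\tau]$. The constant curves and the curves $x_p$ remain admissible, so the conclusions about $i$, $j$ and $\Omega_0$ are unchanged. The cost then has a majorant which is integrable over $[\sigma,\infty)$ for every $\sigma>0$. Thus (B.4) cannot be relaxed even near the single instant $t=0$.

*Remark 3.5.* The counterexamples can be made real analytic. By Whitney's theorem [8], a $C^2$ function on a Euclidean space can be approximated by a real analytic one, together with its derivatives up to order two, within any prescribed positive continuous error. Apply this to $L+e^{-t}/8$, with $L$ from (3.2). We obtain a regular analytic $L'$ with $L\le L'\le L+e^{-t}/4$, so that $J\le J'\le J+\frac14$.

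Hence $i'\le\frac34$ and $j'\ge1$ on $F$, while $i'\ge1$ on $Z\setminus F$. An $L'$-optimal curve from $Z\setminus F$ has $J\le\frac54$. By the claim in the proof of Theorem 3.1, its graph over $(0,\tau]$ lies in $\Delta$. The curves with this property form a weakly closed set on which $J'\ge1$, and this set contains no optimal curve from $F$. So the points of $F$ remain totally unstable.

*Remark 3.6.* Instability on a set of positive measure can occur only at exceptional starting times. Suppose that $L$ is bounded on bounded sets and that (2.1)–(2.2) hold for every starting time $s\ge0$. Let $i_s,j_s$ be the corresponding values. As before, the sets

$$F_s\equiv\{p\in D:i_s(p)\le a,\ j_s(p)\ge b\}$$

are compact, and countably many choices of $D,a,b$ cover the unstable points.

For $s<t$ in a bounded interval, resting at $p\in D$ until time $t$ gives $j_s(p)\le M(t-s)+i_t(p)$ with a constant $M$. Hence $F_s\cap F_t=\emptyset$ whenever $M(t-s)<b-a$, and only countably many $F_s$ have positive measure. So for all but countably many $s$, almost every initial state is stable. In particular, dependence on time is essential in Theorem 3.2(e).

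We now compare these results with earlier work. The sensitivity theorems of [1, 2] allow convex constraints on the velocity from the outset, which (2.3) does not. Theorem 3.2 therefore does not contain them. On the other hand, it requires no continuity of $L$ in the state, and after time $t_0$ it requires neither an upper bound nor joint convexity of the constraints.

For matching power bounds, P. Cardaliaguet [3] and P. Cannarsa and Cardaliaguet [4] obtained Hölder estimates for the value which do not depend on the regularity of the data in $(t,x)$. Sobolev estimates and differentiability almost everywhere are proved in [9]. The segment used in (3.4) is the comparison curve of [3]. Our positive conclusions are only qualitative, but they extend to the exact limit for unequal bounds. For autonomous problems see [10].

The idea of making one singular arc cheap and the fast crossing of a nearby region expensive goes back to M. Lavrentiev and B. Manià [5, 6]. J. M. Ball and V. J. Mizel [7] realized it with strictly convex Lagrangians. For scalar problems, the possible locations of singularities in the $(t,x)$-plane form a small set, studied in depth in [11]. Their relation to the gap is studied in [12], and fractal constructions of gaps for multiple integrals are given in [13]. We know of no earlier example of a smooth superlinear Lagrangian with a gap at the initial instant from a set of initial states of positive measure. By Theorem 3.2(b), none exists for $m=1$.

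The function (2.7) is a variant of the Marcinkiewicz integral [14, Chapter I]. The principle that a set accessible through sufficiently wide corridors must be small is familiar from P. W. Jones and N. G. Makarov [15] and P. Koskela and S. Rohde [16]. Closest to Theorem 2.5(c) are T. Nieminen's estimates for the boundaries of generalized John and Hölder domains [17]. In our setting the relation between the length and the width of the corridors is not prescribed. Each arc may distribute its energy over the scales as it likes, and the second equation in (2.5) gives the resulting balance.

We finish this section by evaluating the two conditions on a scale where they separate.

**Example 3.7.** Let $m\ge2$, $\nu>1$ and $\gamma\ge0$. Take growth functions with $\varphi(s)=s^\nu$ and $\psi(s)=s^\nu\log^\gamma s$ for large $s$. Writing $K=\psi^{-1}(1/t)$, we have as $t\to0$

$$r'(t)=K-\psi(K)/\psi'(K)\sim(1-1/\nu)K.$$

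So $\varphi(r'(t))$ is comparable to $t^{-1}\log^{-\gamma}(1/t)$, and

$$\text{(I) holds if and only if }\gamma\le1.$$

For large $n$, (2.5) gives $\lambda_n^{\nu+m-1}=\log^\gamma K_n$, and $\log K_n$ is comparable to $n$. So $\varepsilon_n$ is comparable to $n^{-\gamma(m-1)/(\nu+m-1)}$, and

$$\text{(S) holds if and only if }\gamma\le1+\frac{\nu}{m-1}.$$

In particular, power bounds with any two distinct exponents greater than $1$ permit the behavior in Theorem 3.2(e). Between the two thresholds the unstable set is null, but the Appendix shows that it can have Hausdorff dimension $m$.

As for Corollary 3.3, condition (3.6) holds if $\varphi(s)=\exp(s^{m-1}/\log s)$ for large $s$, and fails if $\varphi(s)=\exp(s^{m-1}/\log^2s)$ for large $s$.

## 4. Conclusion

The hypotheses which secure existence in [1] do not secure stability, even for most initial states and for analytic Lagrangians, once the state has two or more components. When velocities are unrestricted near the initial time, the necessary supplement can be expressed exactly in terms of growth bounds. Condition (I), which does not involve the dimension, decides stability everywhere. Condition (S), which does, decides stability almost everywhere.

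We have not treated systems in which only some directions of motion are directly controlled. There the segment in (3.4) is unavailable, and the corresponding thresholds are left open.

## Appendix

**Proposition.** *In Example 3.7 let $\gamma>1$. Then there is a regular Lagrangian whose totally unstable points form a set of Hausdorff dimension $m$.*

*Proof.* Choose $\kappa>0$ with $\nu\kappa<\gamma-1$. Repeat the construction of $Z$ and of the arcs in Theorem 3.2(e), now with $R_n\equiv2^{-n}n^\kappa$. These numbers are summable and eventually decreasing. Moreover, $t_n\varphi(R_n/t_n)$ is comparable to $n^{\nu\kappa-\gamma}$, which is summable. Hence, for large $n_0$, (3.1) holds for every $p\in Z$.

Write $h_n=2^{-k_n}$, so that $n-k_{n+1}=\kappa\log_2n+O(1)$. Define integers by $d_1\equiv2$ and

$$d_{l+1}\equiv d_l+2+\bigl\lfloor\sqrt{\log d_l}\bigr\rfloor.$$

This sequence has density zero, and it meets the interval $(k_{n+1},n-4]$ for every large $n$.

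Let $\mu$ be the distribution of the following random point of $[0,1]^m$. In each coordinate, the binary digits in places $d_l$ and $d_l+1$ are $0$ and $1$, respectively, for all $l$. All other digits are independent and fair.

If $k_{n+1}<d_l\le n-4$, then each coordinate is at distance at least $2^{-d_l-1}\ge8\cdot2^{-n}$ from $h_{n+1}\mathbb Z$. Since $m\ge2$, every point of $G_{n+1}$ has a coordinate in $h_{n+1}\mathbb Z$. Thus $\mu(Z)=1$ if $n_0$ is large.

A dyadic cube of side $2^{-k}$ has $\mu$-measure at most $2^{-mk+o(k)}$. So $\mu$ has no atoms, and by the mass distribution principle every set of positive $\mu$-measure has Hausdorff dimension $m$.

Remove from $Z$ open balls of total $\mu$-measure less than $\frac12$, centered at the points of a countable dense subset of $Z$. The remaining closed set $F$ has dimension $m$, and $Z\setminus F$ is dense in $Z$. Theorem 3.1 now applies. ∎
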